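\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\one}[1]{\mathbf{1}[#1]}

\title{Transformers with Short Keys are RNNs:\\ A Sharp Precision Threshold for In-context Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wen, Dang and Lyu showed that one attention layer of constant dimension and $O(\log n)$-bit precision removes the in-context retrieval bottleneck of Recurrent Neural Networks (RNNs). This paper determines how short the keys of that layer can be. For fixed-point keys of any fixed dimension $d\ge2$, we prove that
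\[
\frac{d+1}{d-1}\log_2 n\pm O(\log\log n)
\]
bits per key are necessary and sufficient to solve Index or to decide whether a graph is a tree. The lower bound holds for any constant number of layers, any temperature and any length of Chain-of-Thought (CoT), provided that the model tolerates an inverse-polynomial error in its attention outputs. It follows from a simulation: a softmax head is an RNN whose state size is, up to polylogarithmic factors, the largest number of its keys in convex position. Conversely, a Linear RNN with one head attains the threshold. With longer keys, of $\beta\log_2 n+O(\log\log n)$ bits, and polynomial CoT, such hybrids decide exactly the languages decidable in polynomial time and space $n^{\beta(d-1)/(d+1)}\polylog n$ with logarithmic advice. We also find the sharp thresholds for non-uniform scalar quantization and for vector quantization.
\end{abstract}

\section{Introduction}

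An RNN summarizes its context in a small state, while a Transformer caches a key and a value for every token. Wen, Dang and Lyu~\cite{wdl} traced the resulting gap in representation power to in-context retrieval. They proved that RNNs need $\Omega(n)$ bits of state for tasks such as Index and IsTree, even with CoT. They then showed that a constant-size \emph{hybrid}, a Linear RNN followed by one Transformer layer, solves these tasks and simulates all polynomial-time computation. Their conclusion leaves open whether other designs trade memory for representation power more favorably.

The number of attention layers in this hybrid cannot be reduced, but the size of its cache entries might be. Its retrieval mechanism is built on the quadratic key $(j,j^2)$, which spends $3\log n$ bits to name one of $n$ positions. (Throughout, $\log$ has base $2$.) Counting shows only that about $\log n$ bits are needed, since a head with $2^b$ possible keys can be replaced by $2^b$ running sums~\cite{lingle}. There is also reason to expect savings. Softmax need not isolate one token: it returns accurate weighted averages of many tokens, and a long CoT can collect these averages and solve for the individual values. This leads to the following question:
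\begin{center}
\emph{How many bits must a key have before attention can do more than a small RNN?}
\end{center}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Key format & RNN state that replaces a head & Key bits for Index, IsTree & $d=2$\\
\midrule
Grid (fixed point) & $2^{b(d-1)/(d+1)}$ & $\frac{d+1}{d-1}\log n$ & $3\log n$\\[3pt]
Scalar codebook & $2^{b(d-1)/d}$ & $\frac{d}{d-1}\log n$ & $2\log n$\\[3pt]
Vector codebook & $2^{b}$ & $\log n$ & $\log n$\\
\bottomrule
\end{tabular}
\caption{\textbf{The power of $b$-bit keys in fixed dimension $d\ge2$.} State sizes are tight up to polylogarithmic factors, and key lengths up to $O(\log\log n)$ bits. The last row is the counting bound.}
\label{tab:main}
\end{table}

\textbf{Our Contributions.} We answer this question with matching bounds (Table~\ref{tab:main}).
\begin{enumerate}
\item \textbf{Attention with short keys is an RNN.} (Section~\ref{sec:lower})
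\begin{itemize}
\item If at most $\kappa$ keys of a head are in convex position, then a recurrent state of $\kappa\polylog n$ bits answers every query, of any norm, with inverse-polynomial error. The overhead stays $n^{o(1)}$ in every dimension $d=n^{o(1)}$.
\item Together with Andrews' theorem on lattice polytopes, this shows that fixed-point keys need $\frac{d+1}{d-1}\log n-O(\log\log n)$ bits for each of the five tasks of~\cite{wdl}. In particular, $(j,j^2)$ is an optimal two-dimensional key. One-dimensional keys fail at every logarithmic precision.
\end{itemize}
\item \textbf{One head at the threshold closes the gap.} (Section~\ref{sec:upper})
\begin{itemize}
\item A constant-size hybrid with a single head meets the lower bound on Index and IsTree in all three formats.
\item Above the threshold, key length corresponds exactly to space complexity. The hybrid of~\cite{wdl} uses $O(A\log n)$ bits for time $n^A$. We show that the space of a polynomial-time computation determines the key length, including its leading constant.
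\end{itemize}
\end{enumerate}

\textbf{Implications.} Wen et al.\ showed that retrieving individual tokens is enough to close the gap. Our simulation gives a converse: a head whose keys do not permit such retrieval has a small recurrent replacement, however its soft averages are used. The results also separate three kinds of key quantization by polynomial factors in memory at equal bit width.

\section{Related Works}

\textbf{Comparison Between Transformers and RNNs.} Retrieval separations appear in~\cite{wdl,bhattamishra}. The quadratic keys of~\cite{wdl} follow Feng et al.~\cite{feng}, whereas~\cite{bhattamishra} uses nearly orthogonal keys of logarithmic dimension. Amsel et al.~\cite{amsel} separate low-rank from full-rank attention in one layer. A recent paper~\cite{scalar} shows that scalar heads can give only logarithmic total probability to distinct keys, which obstructs copying. Our lower bound covers every fixed dimension and allows arbitrary further layers and CoT.

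\textbf{Cache Compression.} Haris and Onak~\cite{haris} prove linear space lower bounds when $d=\Omega(\log n)$, and give an algorithm with $O(\sqrt n)$ expected space for $d=1$. The clustering and coreset bounds of~\cite{subgen,chen,liberty} grow exponentially with the range of the logits. Sui et al.~\cite{sui} obtain approximation ranks that are polynomial in the inverse temperature in fixed dimension. Those range-dependent bounds are vacuous for unrestricted queries, while ours does not depend on the queries. Gupta et al.~\cite{gupta} and Huang and Chen~\cite{huang} treat arbitrary temperature, but optimize running time with all keys stored. We borrow the idea in~\cite{gupta} of dropping low logits and expanding the rest. Storing moments of clusters goes back to the fast Gauss transform~\cite{fgt}.

\textbf{Key Quantization.} Uniform~\cite{kivi}, non-uniform scalar~\cite{kvquant} and vector~\cite{lingle} quantizers are all in use. Keeping one sum per codeword~\cite{lingle} is essentially optimal for nearly orthogonal codewords~\cite{observability}. To our knowledge, no better temperature-independent bound was known for grids or scalar codebooks with $d\ge2$.

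\textbf{Convex Geometry.} Our clusters are built from Macbeath regions~\cite{macbeath}, whose use as metric balls is developed in~\cite{abdelkader}. To count them we use a truncated form of the universal barrier~\cite{nn} and a pigeonhole argument over its level sets, in the spirit of Behrend~\cite{behrend}. The exponent $(d-1)/(d+1)$ comes from Andrews~\cite{andrews}. His theorem directly limits the keys that hard attention can isolate. Our main work is to show that it also limits everything softmax can read.

\section{Preliminaries}

\textbf{Attention Heads.} A head that has received keys $k_1,\dots,k_\ell\in\R^d$ and values $v_1,\dots,v_\ell\in\R^{d_V}$ answers a query $q\in\R^d$ with $U(q)/Z(q)$, where
\[
Z(q)=\sum_{j\le\ell}e^{\ip{q}{k_j}},\qquad U(q)=\sum_{j\le\ell}e^{\ip{q}{k_j}}v_j .
\]
The key is the vector that enters the inner product, after any positional transformation. The temperature is absorbed into $q$, which may be any real vector. As in~\cite{wdl}, entries of keys and values are fixed-point numbers with $p=O(\log n)$ bits. Since queries are unrestricted, we may rescale the keys to be integer vectors with entries of size $n^{O(1)}$.

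\begin{definition}[Key Formats]
A head has \emph{$b$-bit keys} if its keys lie in a set $\mathcal K\subset\Z^d$, fixed for each $n$, with $|\mathcal K|\le2^b$. The set is a \emph{grid} if it is a product of $d$ arithmetic progressions, a \emph{scalar codebook} if it is a product of $d$ arbitrary sets, and a \emph{vector codebook} in general. For $d\ge2$, the \emph{exponents} of these formats are respectively
\[
\gamma=\frac{d-1}{d+1},\qquad\gamma=\frac{d-1}{d},\qquad\gamma=1 .
\]
\end{definition}

Coordinates may receive different numbers of bits. With a codebook, the model emits integer codes that a fixed table decodes into the key. Grids need no such addition to the architecture.

\begin{definition}[Convex Position]
A finite set $P\subset\R^d$ is in \emph{convex position} if each of its points is the unique maximizer over $P$ of some linear function. We write $\kappa(\mathcal K)$ for the largest size of a subset of $\mathcal K$ in convex position.
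\end{definition}

\textbf{Models.} Our constructions use the constant-size hybrid Linear RNN of~\cite{wdl}, recalled in Appendix~\ref{app:def}. Our lower bounds apply to the following larger class, which contains causal Transformers and hybrids with any ordering of layers.

\begin{definition}[Attention Model]
An \emph{attention model} has $H$ heads in total and a recurrent state of $M$ bits. At each position it calls the heads in a fixed order. The key, value and query of each call are arbitrary functions of the current token, the position, the state and the outputs of the earlier calls at that position. The new state and the predicted token are arbitrary functions of the same data after the last call.
\end{definition}

\textbf{Numerical Error.} An \emph{$\varepsilon$-run} is an execution in which every coordinate of every head output may be changed by at most $\varepsilon$ before it is used. We say that a model \emph{solves} a problem if, for some $\varepsilon=n^{-O(1)}$, every $\varepsilon$-run on every input respects the key format and ends with the correct answer. Bounds on CoT length also refer to all $\varepsilon$-runs. The constant in the exponent of $\varepsilon$ is arbitrary. This requirement is an addition to the setting of~\cite{wdl}. It excludes models that are correct only because of the rounding errors of one particular implementation of softmax.

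\textbf{Algorithmic Problems.} Index asks for $x_i$, given bits $x_1,\dots,x_n$ followed by a token $i\in[n]$. IsTree asks whether a list of $O(n)$ edges on $[n]$ forms a tree. We use Theorems~4.6 and~4.7 of~\cite{wdl} in the form their communication proofs give: for Index, Associative Recall, $c$-gram Retrieval, Counting and IsTree, a one-pass algorithm whose final state determines the answer needs $\Omega(n)$ bits. The transition and output functions may be arbitrary, and ``RNN'' has this general meaning in Section~\ref{sec:lower}.

\section{Can Short Keys Close the Representation Gap?}\label{sec:lower}

We first show that convex position governs the memory of a softmax head. We then bound convex position in each key format.

\subsection{Softmax Stores Little More Than It Can Retrieve}

\begin{theorem}\label{thm:sketch}
Let $\varepsilon=n^{-O(1)}$, and consider a stream of $n^{O(1)}$ key--value pairs with values in $[-1,1]^{d_V}$. A deterministic one-pass algorithm maintains a state from which one can obtain, at any time and for every $q\in\R^d$, estimates satisfying
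\[
|\hat Z(q)-Z(q)|\le\varepsilon Z(q),\qquad\|\hat U(q)-U(q)\|_\infty\le\varepsilon Z(q).
\]
If $P$ is the set of keys received so far, the number of bits in the state is
\begin{enumerate}
\item[(a)] $O(\kappa(P)\,d_V\log^{d+7}n)$ for fixed $d$;
\item[(b)] at most $\kappa(P)\,d_V\exp\big(O(\sqrt{\log n\,\log(d+1)})\big)$ for any $d\le n$.
\end{enumerate}
For fixed $d$ and $d_V$, updates and queries with $O(\log n)$-bit entries take polynomial time and $\kappa(P)\polylog n$ space.
\end{theorem}

The factor $\kappa(P)$ is necessary. If keys in convex position carry arbitrary values $\pm1$, then queries of large norm recover every value.

The proof clusters keys according to the following affine-invariant notion of distance.

\begin{definition}
Let $x,y\in P$ and $0<\delta\le1$. We say that $y$ is \emph{$\delta$-close to $x$ in $P$} if both points $x\pm(y-x)/\delta$ lie in $\conv P$. The set $P$ is \emph{$\delta$-separated} if this never happens for $x\ne y$.
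\end{definition}

\begin{lemma}\label{lem:pack}
For $K\ge1$, every $\delta$-separated set $P\subset\Z^d\cap[-K,K]^d$ can be partitioned into $O(d^4\delta^{-2}\log(2dK))$ sets in convex position.
\end{lemma}

\textbf{Proof Sketch.} Define the gap of a key as the amount by which its logit falls below the maximum. Close keys have nearly equal gaps, in ratio, under all queries at once. For each query, a cluster of close keys therefore has either negligible weight or nearly constant logits, and in the second case a few moments determine its contribution. The algorithm merges clusters until their centers are separated.

To count the centers, let $\phi(x)$ be the integral of $e^{-\text{gap of }x}$ over a large box of queries. The function $\ln\phi$ is convex, and separation makes its tangent inequality strict by $\Omega(\delta^2/d^2)$. Centers with nearly equal values of $\ln\phi$ are thus in convex position, and the range of $\ln\phi$ is logarithmic in $K$. See Appendices~\ref{app:pack} and~\ref{app:sketch}. \qed

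\medskip
Replacing every head by this state removes attention from the whole model (Appendix~\ref{app:lower}).

\begin{theorem}\label{thm:rnn}
Fix $d$. Suppose an attention model solves a problem with polynomial input length and vocabulary size, using any length of CoT, and that $\kappa(\mathcal K)\le\kappa$ for the key set $\mathcal K$ of every head. Then an RNN with $M+O(Hd_V\kappa\log^{d+7}n)$ bits of state solves the same problem.
\end{theorem}

\subsection{Short Keys Cannot Solve In-context Retrieval}

\begin{theorem}\label{thm:lower}
Fix $d\ge2$ and a format with exponent $\gamma$. If an attention model with $M=o(n)$ and $b$-bit keys solves Index, Associative Recall, $c$-gram Retrieval, Counting or IsTree, with any length of CoT, then
\[
b\ \ge\ \frac1\gamma\log\frac{n}{Hd_V}-O(\log\log n).
\]
For $d=1$, such a model needs $Hd_V=\Omega(n/\log^8n)$ in every format.
\end{theorem}

\textbf{Proof Sketch.} Each format satisfies $\kappa(\mathcal K)=O(2^{\gamma b})$. For grids this is Andrews' theorem. For scalar codebooks it holds because a line contains at most two points of a set in convex position. Theorem~\ref{thm:rnn} then transfers the RNN lower bounds to the attention model. See Appendix~\ref{app:lower}. \qed

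\medskip
\textbf{Floating-point Keys.} A floating-point format with polynomial dynamic range has $O(\log n)$ exponents, so its key set is a union of $O(\log^dn)$ grids. Since $\kappa$ is subadditive under unions, the lower bound for grids also holds for these formats.

\textbf{Stochastic Rounding.} If head outputs are rounded stochastically to multiples of $u=n^{-O(1)}$ and the CoT is polynomial, no tolerance to error needs to be assumed. Two numbers at distance $\varepsilon$ can be coupled to round identically except with probability $\varepsilon/u$. A union bound shows that, for small enough $\varepsilon=n^{-O(1)}$, the simulation reproduces an entire run of a polynomial-size model with probability $1-1/n$. Index needs $\Omega(n)$ bits of randomized one-way communication~\cite{knr}, so Theorem~\ref{thm:lower} holds for Index with success probability $2/3$.

\section{One Head at the Threshold Closes the Representation Gap}\label{sec:upper}

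Throughout this section, fix $d\ge2$ and a format with exponent $\gamma$. A \emph{one-head hybrid} is a constant-size hybrid Linear RNN with a single head of key dimension $d$. Quantities other than the keys keep $O(\log n)$-bit precision.

\subsection{Retrieval and Reasoning with Optimal Keys}

\begin{theorem}\label{thm:index}
A one-head hybrid with keys of $\gamma^{-1}\log n+O(1)$ bits solves Index without CoT.
\end{theorem}

\textbf{Proof Sketch.} Split each position into $d-1$ digits. For grids, lift the digits to a paraboloid. For scalar codebooks, add one digit that makes the sum constant and decode each digit by a concave table. See Appendices~\ref{app:blocks} and~\ref{app:upper}. \qed

\begin{theorem}\label{thm:tm}
Let $n\le S\le n^{O(1)}$. Suppose a Turing machine with $O(\log n)$ bits of advice decides a problem in polynomial time and space $O(S)$, counting the input with its numbers written in binary. Then a one-head hybrid with keys of $\gamma^{-1}\log S+O(1)$ bits solves the problem with polynomial CoT. In particular, $\gamma^{-1}\log n+O(\log\log n)$ bits suffice for IsTree.
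\end{theorem}

\textbf{Proof Sketch.} The simulation in~\cite{wdl} looks up the most recent write to a tape cell, so its keys contain a timestamp. We give all writes to one cell the same key, and store the \emph{change} in the cell's content as the value. Attention averages these changes. Their sum telescopes, so the output is a positive multiple of the current content. See Appendix~\ref{app:upper}. \qed

\subsection{Key Length is Equivalent to Space}

The two simulations meet in an exact characterization, proved in Appendix~\ref{app:class}.

\begin{theorem}\label{thm:class}
Let $\beta\ge\frac{d+1}{d-1}$. The following are equivalent for a language over a fixed alphabet.
\begin{enumerate}
\item[(i)] A one-head hybrid with grid keys of $\beta\log n+O(\log\log n)$ bits solves it with polynomial CoT.
\item[(ii)] Some constant-size stack of Transformer blocks and Linear RNN blocks, with $d$-dimensional grid keys of $\beta\log n+O(\log\log n)$ bits, solves it with polynomial CoT.
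\item[(iii)] A Turing machine with $O(\log n)$ bits of advice decides it simultaneously in polynomial time and space $n^{\beta(d-1)/(d+1)}\polylog n$.
\end{enumerate}
\end{theorem}

Consequently, the key length in Theorem~5.8 of~\cite{wdl} can be made independent of the time exponent $A$ if and only if there is a constant $c$ such that every language in $\mathrm P$ is decidable in polynomial time and space $O(n^c)$ with logarithmic advice.

\section{Conclusion and Discussion}

We have determined the key length at which attention overcomes the retrieval bottleneck of RNNs. Below it, further layers, lower temperature and longer CoT do not help. At it, a single head suffices, and each further bit multiplies the available memory by $2^\gamma$.

The results have three limitations. They are asymptotic, and the three exponents approach each other as $d$ grows, so they do not predict the behavior of quantizers at practical head sizes. The polylogarithmic factors are not optimized, which leaves the $\log\log n$ term of the threshold open. Finally, models that compute with the deterministic rounding errors of softmax lie outside our lower bound.

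\appendix

\section{Additional Definitions}\label{app:def}

We recall the architecture of~\cite{wdl}. The vocabulary consists of $[n]$ and a constant number of special tokens, one of which starts every input. The embedding has one coordinate for the value of a number token, one indicator coordinate for each special token, and one coordinate for the position $\ell=1,2,\dots$. Input bits and the letters of a fixed alphabet are special tokens.

A feed-forward layer is $F(x)=W_3\big(\mathrm{ReLU}(W_1x+b_1)\odot(W_2x+b_2)\big)+b_3$. A Linear RNN block computes $h_\ell=Ah_{\ell-1}+Bx_\ell$ from $h_0=0$ and outputs $x_\ell+h_\ell+F(x_\ell+h_\ell)$. A Transformer block has the same form, with $h_\ell$ replaced by a sum of attention outputs whose keys, queries and values are linear in the inputs. A hybrid Linear RNN is a stack of Linear RNN blocks followed by one Transformer block. Tokens are decoded greedily, with logits given by inner products with their word embeddings.

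Arithmetic results are rounded to the nearest multiple of $u=2^{-(p-1)/2}$ and have magnitude below $1/u$. A \emph{constant-size} model has constant depth and width and $p=O(\log n)$. Its weights may depend on $n$. In constructions we take $p$ large enough to avoid overflow. We also take the width to be a power of $4$, so that the usual square-root normalization of attention can be undone exactly.

\section{Omitted Proof}

For a finite set $P\subset\R^d$ and $x\in P$, define the \emph{gap}
\[
g_P(q,x)=\max_{z\in P}\ip{q}{z-x}.
\]
It is nonnegative, convex and positively homogeneous in $q$, and it can only increase when $P$ grows. A point $w$ lies in $\conv P$ exactly when $\ip{q}{w}\le\max_{z\in P}\ip{q}{z}$ for all $q$. Hence
\begin{equation}\label{eq:close}
y\text{ is $\delta$-close to $x$ in }P\iff|\ip{q}{y-x}|\le\delta\,g_P(q,x)\ \text{ for all }q\in\R^d .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

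Write $g=g_P$, $R=(2dK)^d$ and $Q=[-R,R]^d$.

\textbf{Step 1: A bounded query witnesses separation.} We claim that for distinct $x,y\in P$ there is $q^*\in Q$ with
\begin{equation}\label{eq:witness}
g(q^*,x)\le1,\qquad|\ip{q^*}{y-x}|\ge\delta .
\end{equation}
By~\eqref{eq:close}, some $q$ has $|\ip{q}{y-x}|>\delta g(q,x)$. Scaling it shows that, for one choice of sign, the system
\[
\ip{q}{z-x}\le1\quad(z\in P),\qquad\pm\ip{q}{y-x}\ge\delta
\]
is feasible. A minimal face of this polyhedron is an affine subspace defined by $r\le d$ linearly independent constraints taken as equalities. Choose a nonsingular $r\times r$ submatrix of these constraints and set the remaining variables to zero. The matrix has integer entries of magnitude at most $2K$, and the right-hand sides have magnitude at most $1$. Cramer's rule gives a solution with entries of magnitude at most $r!(2K)^{r-1}\le R$.

\textbf{Step 2: A strict tangent inequality.} For $x\in P$, let
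\[
\phi(x)=\int_Qe^{-g(q,x)}\,dq .
\]
Let $\mu_x$ be the distribution on $Q$ with density $e^{-g(q,x)}/\phi(x)$, and let $q_x$ be its mean. Put $t=1/(2d+2)$ and $\eta=t^2\delta^2/96$. We claim that
\begin{equation}\label{eq:tangent}
\ln\phi(y)-\ln\phi(x)\ \ge\ \ip{q_x}{y-x}+\eta\qquad\text{for distinct }x,y\in P .
\end{equation}

Take expectations under $\mu_x$. Define $W(q)=\ip{q-q_x}{y-x}$, $\psi(w)=e^w-1-w\ge0$ and $f=\psi\circ W$. Since $g(q,y)=g(q,x)-\ip{q}{y-x}$ and $\E W=0$,
\begin{equation}\label{eq:ratio}
\frac{\phi(y)}{\phi(x)}=\E\,e^{\ip{q}{y-x}}=e^{\ip{q_x}{y-x}}\,(1+\E f).
\end{equation}

With $q^*$ as in~\eqref{eq:witness}, set $T_0q=(1-t)q$ and $T_1q=(1-t)q+tq^*$. Both maps send $Q$ into $Q$. Convexity gives $g(T_iq,x)\le g(q,x)+t$ for $i=0,1$. Restricting the integral to $T_iQ$ and changing variables yields
\begin{equation}\label{eq:shift}
\E f\ \ge\ (1-t)^de^{-t}\,\E[f\circ T_i]\ \ge\ \tfrac12\E[f\circ T_i],
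\end{equation}
where we used $(1-t)^de^{-t}\ge(1-t)^{d+1}\ge1/2$.

For every $q$, the numbers $W(T_0q)$ and $W(T_1q)$ differ by at least $t\delta$, so one of them has magnitude at least $t\delta/2$. The function $\psi$ increases away from $0$ and satisfies $\psi(w)\ge w^2/3$ on $[-1,1]$. Thus $f\circ T_0+f\circ T_1\ge t^2\delta^2/12$ everywhere. Adding~\eqref{eq:shift} for $i=0,1$ gives $\E f\ge t^2\delta^2/48=2\eta$. Since $\ln(1+2\eta)\ge\eta$, equation~\eqref{eq:ratio} implies~\eqref{eq:tangent}.

\textbf{Step 3: Level sets.} Partition $P$ by the value of $\lfloor\ln\phi(x)/\eta\rfloor$. If $x\ne y$ lie in one part, then~\eqref{eq:tangent} gives $\ip{q_x}{y-x}<0$. Hence $x$ uniquely maximizes $\ip{q_x}{\cdot}$ on its part, and every part is in convex position.

It remains to count the parts. We have $g\ge0$ on $Q$ and $g\le1$ on $Q/(2dKR)$, so
\[
e^{-1}(2dKR)^{-d}\ \le\ \phi(x)/\operatorname{vol}Q\ \le\ 1 .
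\]
The values of $\ln\phi$ therefore lie in an interval of length $1+d(d+1)\ln(2dK)$. As $1/\eta=O(d^2\delta^{-2})$, there are $O(d^4\delta^{-2}\log(2dK))$ parts. \qed

\subsection{Proof of Theorem~\ref{thm:sketch}}\label{app:sketch}

Let the stream have length at most $N$, with keys in $\Z^d\cap[-K,K]^d$ and with value entries that are multiples of $2^{-p}$. Put $\lambda=\lceil p+\log(2dNK/\varepsilon)\rceil=O(\log n)$. Choose an integer $1\le D\le\lambda$ and set
\[
\delta=1/\lceil4\lambda^2e^{\lambda/D}\rceil .
\]

\textbf{The state.} The tokens received so far are partitioned into clusters. For each cluster $I$, the algorithm stores only a \emph{center}, which is the key of one of its tokens, and the exact moments
\[
\sum_{j\in I}k_j^{\alpha}\,(1,v_j)\qquad\text{for all multi-indices }\alpha\text{ with }|\alpha|\le D .
\]
These include the size of the cluster. Let $C$ denote the current set of centers.

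A new token forms its own cluster. Then, as long as two different clusters have centers $x,y$ such that $y$ is $\delta$-close to $x$ in $C$ (possibly $x=y$), we merge them. A merge adds their moments and keeps the center of the larger cluster, with ties broken by a fixed rule.

\textbf{Size.} When merging stops, the centers are distinct and $C$ is $\delta$-separated. Since $C\subseteq P$, Lemma~\ref{lem:pack} gives $|C|=O(\kappa(P)d^4\lambda\delta^{-2})$. Each coordinate of a moment has $O(D\lambda)=O(\lambda^2)$ bits. The state therefore has
\[
O\Big(\kappa(P)\,d_V\,d^4\lambda^7e^{2\lambda/D}\tbinom{D+d}{d}\Big)
\]
bits. Taking $D=\lambda$ gives (a). Taking $D=\lceil\sqrt{\lambda/\log(d+1)}\rceil$ and using $\binom{D+d}{d}\le(d+1)^D$ gives (b).

\textbf{Keys stay near their centers.} Fix a time and a query $q$, and write $g(x)=g_P(q,x)$. Every earlier set of centers is contained in $P$. So by~\eqref{eq:close}, the centers $x,y$ of any earlier merge satisfy
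\[
|g(y)-g(x)|=|\ip{q}{y-x}|\le\delta g(x).
\]
In particular, each of $g(x)$ and $g(y)$ is at least $1-\delta$ times the other.

Whenever the center of a token changes, the size of its cluster at least doubles. This happens at most $\log N\le\lambda$ times. Hence, for a token with key $k$ and current center $c$, each of $g(k)$ and $g(c)$ is at least $1-\delta\lambda\ge1/2$ times the other. It follows that
\begin{equation}\label{eq:drift}
g(k)\ge g(c)/2,\qquad|\ip{q}{k-c}|=|g(k)-g(c)|\le2\delta\lambda\,g(c).
\end{equation}

\textbf{Answering a query.} Let $h=\max_{k\in P}\ip{q}{k}$. By~\eqref{eq:drift}, a key of gap zero has a center of gap zero. So $h=\max_{c\in C}\ip{q}{c}$, and the gaps of all centers can be computed from the state. Call a cluster $I$ with center $c_I$ \emph{active} if $g(c_I)\le2\lambda$, and return
\[
(\hat Z,\hat U)=\sum_{I\text{ active}}e^{\ip{q}{c_I}}\sum_{j\in I}\sum_{i=0}^{D}\frac{\ip{q}{k_j-c_I}^i}{i!}\,(1,v_j).
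\]
The Taylor polynomial has degree at most $D$ in $k_j$, so the stored moments determine this expression.

A token in an inactive cluster has gap greater than $\lambda$ by~\eqref{eq:drift}, so omitting it costs at most $e^{h-\lambda}$ in each coordinate. A token in an active cluster has $|\ip{q}{k_j-c_I}|\le4\delta\lambda^2\le e^{-\lambda/D}$. Its Taylor remainder is at most $(e^{-\lambda/D})^D=e^{-\lambda}$, so it also contributes an error of at most $e^{h-\lambda}$. Since $Z(q)\ge e^h$, the total error is at most $Ne^{-\lambda}Z(q)\le\varepsilon Z(q)$.

\textbf{Efficiency.} Let $d$ and $d_V$ be fixed. By Carath\'eodory's theorem, membership in $\conv C$ can be tested by trying all affinely independent subsets of at most $d+1$ centers, using $O(\log n)$-bit arithmetic. For a query, we report the estimates divided by $e^h$. The inner sums are evaluated exactly with $\polylog n$ bits, and each factor $e^{-g(c_I)}$ is evaluated to $O(\log n)$ bits. Running the algorithm with $\varepsilon/2$ absorbs the resulting error. \qed

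\subsection{Proof of Theorems~\ref{thm:rnn} and~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:rnn}]
Rescale the values into $[-1,1]$, which changes the tolerance $\varepsilon\le1$ by a polynomial factor. The RNN stores the model's recurrent state, the position, the latest predicted token, and the state of Theorem~\ref{thm:sketch}(a) for every head, with accuracy $\varepsilon'=\varepsilon/4$. On each input token it executes the model's calls in order. Each call inserts its key and value and receives $\hat U/\hat Z$. Since $\|U\|_\infty\le Z$,
\[
\Big\|\frac{\hat U}{\hat Z}-\frac UZ\Big\|_\infty\le\frac{\|\hat U-U\|_\infty+|\hat Z-Z|}{\hat Z}\le\frac{2\varepsilon'}{1-\varepsilon'}\le\varepsilon .
\]

At the end of the input, the output function of the RNN carries out the entire CoT. It adds the exact contributions of the generated tokens to the estimates for the input tokens. This leaves the errors unchanged and can only increase $Z$, so the same inequality holds however long the CoT is. The whole execution is an $\varepsilon$-run, and it therefore ends with the correct answer.
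\end{proof}

We use Andrews' theorem~\cite{andrews} in the following form: for $r\ge2$, a polytope in $\R^r$ with integer vertices and volume $V>0$ has at most $C_rV^{(r-1)/(r+1)}$ vertices, where $C_r$ depends only on $r$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P\subseteq\mathcal K$ be in convex position. We show that $|P|=O(2^{\gamma b})$. This is immediate for vector codebooks.

For a scalar codebook $A_1\times\dots\times A_d$, the largest factor $A_i$ has at least $|\mathcal K|^{1/d}$ elements. So $\mathcal K$ is covered by at most $|\mathcal K|^{(d-1)/d}$ lines parallel to the $i$-th axis, each containing at most two points of $P$.

For a grid, an affine change of coordinates lets us assume $\mathcal K=\prod_i\{0,\dots,m_i-1\}$. Let $r$ be the affine dimension of $P$. If $r\le1$, then $|P|\le2$. Otherwise, some projection onto $r$ coordinates is injective on the affine hull of $P$. It maps $P$ to the vertex set of a full-dimensional integer polytope of volume at most $2^b$. Andrews' theorem gives $|P|\le C_r2^{b(r-1)/(r+1)}=O(2^{\gamma b})$.

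Theorem~\ref{thm:rnn} and the RNN lower bounds now give $M+O(Hd_V2^{\gamma b}\log^{d+7}n)=\Omega(n)$. Since $M=o(n)$, taking logarithms proves the bound on $b$. For $d=1$, use $\kappa(\mathcal K)\le2$ instead.
\end{proof}

\subsection{Building Blocks of the Hybrid Construction}\label{app:blocks}

A constant number of Linear RNN blocks can perform each of the following operations, writing into an unused coordinate. The first two items are standard (see~\cite{wdl}).
\begin{itemize}
\item With $A=B=0$, they compute affine maps, ReLUs, products $ab=\mathrm{ReLU}(a)b-\mathrm{ReLU}(-a)b$, and integer tests $\one{a\ge1}=\mathrm{ReLU}(a)-\mathrm{ReLU}(a-1)$. They clear a coordinate by adding its negative.
\item The recurrence computes prefix sums.
\item For a power of two $m=n^{O(1)}$ and an integer $a$, the number $\lfloor a/m\rfloor$ is the unique integer nearest to $y=(a-(m-1)/2)/m$. Multiplying $y$ by $u$ thus gives the rounded result $u\lfloor a/m\rfloor$. Multiplying this by $1/(2u)$ and then by $2$ gives $\lfloor a/m\rfloor$.
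\end{itemize}

\begin{lemma}[Addressing]\label{lem:address}
Let $2\le S\le n^{O(1)}$. Each format has keys $k(a)$ of $\gamma^{-1}\log S+O(1)$ bits and integer queries $q(a)$, for $a\in\{0,\dots,S-1\}$, such that
\[
\ip{q(a)}{k(a)-k(a')}\ge1\qquad\text{whenever }a'\ne a .
\]
All entries have size $n^{O(1)}$, and a constant number of blocks compute $q(a)$ and the code of $k(a)$ from $a$.
\end{lemma}

\begin{proof}
Let $m$ be the least power of two with $m^{d-1}\ge S$, so that $\log m=\frac{\log S}{d-1}+O(1)$. Let $x$ and $x'$ be the vectors of the $d-1$ base-$m$ digits of $a$ and $a'$.

\emph{Grid.} Take $k(a)=(x,\|x\|^2)$ and $q(a)=(2x,-1)$. The margin is $\|x-x'\|^2\ge1$. The keys lie in a box with at most $m^{d-1}\cdot dm^2$ integer points, which requires $(d+1)\log m+O(1)$ bits.

\emph{Scalar codebook.} Append the digit $x_d=(d-1)m-\sum_{i<d}x_i$. All $d$ digits lie in $\{0,\dots,J-1\}$ for $J=dm$, and they form a code of $d\log m+O(1)$ bits. Let $\mathcal H_j=\sum_{i=1}^j1/i$, and set
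\[
k(a)_i=\lfloor3dJ^2\mathcal H_{x_i}\rfloor,\qquad q(a)_i=2x_i+1 .
\]
For $0\le y<J$, the function $j\mapsto(2y+1)\mathcal H_j-2j$ changes by $(2y+1-2j)/j$ from $j-1$ to $j$. This change is at least $1/J$ for $1\le j\le y$, and at most $-1/J$ for $y<j<J$. So the function is maximized at $j=y$, with margin at least $1/J$. Summing over coordinates and using $\sum_ix_i=\sum_ix'_i$ gives
\[
\sum_{i=1}^d(2x_i+1)(\mathcal H_{x_i}-\mathcal H_{x'_i})\ge1/J .
\]
The floors change the scaled sum by at most $2dJ$, so the margin is at least $3dJ-2dJ\ge1$.

\emph{Vector codebook.} Use the code $a$, the key $(a,a^2,0,\dots,0)$ and the query $(2a,-1,0,\dots,0)$.

In each case, the code and the query are obtained by a constant number of the operations listed above.
\end{proof}

\begin{lemma}[Reading]\label{lem:read}
Let $N,V=n^{O(1)}$ with $V\ge1$. Suppose at most $N$ tokens have keys from Lemma~\ref{lem:address} and values in $[-V,V]^{d_V}$, and at least one of them has key $k(a)$. Let $\theta=\lceil\ln(60VN^2)\rceil$ and $\varepsilon,u\le1/(30N)$. In every $\varepsilon$-run, the rounded answer to the query $\theta q(a)$ is within $1/(10N)$, in each coordinate, of the mean value of the tokens with key $k(a)$.
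\end{lemma}

\begin{proof}
Tokens with key $k(a)$ have equal weights, and all others together have weight at most $Ne^{-\theta}$. The exact output is therefore within $2VNe^{-\theta}\le1/(30N)$ of the mean. Perturbation and rounding add at most $1/(30N)$ each.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:index} and~\ref{thm:tm}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Use $S=n+2$ addresses. Position $\ell$ has key $k(\ell-1)$, so $x_i$ has key $k(i)$. The value is $1$ for the bit $1$, is $-1$ for the bit $0$, and is $0$ for other tokens. The query is $\theta q(a)$, where $a$ is the number coordinate of the embedding. At the last token $a=i$, so by Lemma~\ref{lem:read} the sign of the output $o$ determines $x_i$. The final feed-forward layer gives the two answers the logits $o$ and $-o$, and all other tokens the logit $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tm}]
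We first pass to a machine that can read number tokens, and then simulate that machine.

\textbf{The machine.} Consider a one-tape machine in which each cell holds a symbol from a finite alphabet and a nonnegative counter. A step depends on the state $s$, the scanned symbol $\sigma$, and the bit $z$ indicating that the scanned counter is positive. It chooses a new state $s'$, writes a symbol $\sigma'$, subtracts $\Delta\in\{0,z\}$ from the counter, and moves by $\mu\in\{-1,0,1\}$.

Initially, cell $\ell-1$ holds the $\ell$-th input token. A special token is stored as its own symbol with counter $0$, and a number $i$ as the symbol $\#$ with counter $i$. The remaining cells are blank. For the advice string $w$, the counter of cell $0$ is set to the integer with binary expansion $1w$. All counters are at most some $V=n^{O(1)}$.

By decrementing counters while incrementing a binary register, this machine converts the input and the advice to binary in polynomial time. It then runs a one-tape version of the given Turing machine. It uses $S'=O(S)$ cells and $T=n^{O(1)}$ steps. Let $N=n^{O(1)}$ be a power of two exceeding $S'+T$, and apply Lemma~\ref{lem:address} with $S'$ addresses.

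\textbf{Sequence generation.} The model first pads the input with blank tokens to length $S'$. It then emits one special token $(s,\sigma,z)$ for each step of the machine, and finally the answer. Only a constant number of special tokens are needed.

\textbf{Construction of the RNN.} At position $\ell$, the RNN computes a write address $a_\ell$, a value $v_\ell$, a read address $r_\ell$ and, if $\ell\ge S'$, the indicator vector of a state $s_\ell$. Write $e_\sigma$ for the indicator vector of a symbol.
\begin{itemize}
\item For $\ell\le S'$, set $a_\ell=\ell-1$, $r_\ell=0$ and $v_\ell=(e_\sigma,c)$, where $\sigma$ and $c$ are the initial symbol and counter of cell $\ell-1$. The advice is supplied by a weight. Let $s_{S'}$ be the initial state.
\item For $\ell>S'$, the token $(s,\sigma,z)$ determines $(s',\sigma',\Delta,\mu)$. Set
\[
r_\ell=r_{\ell-1}+\mu,\qquad a_\ell=r_\ell-\mu,\qquad v_\ell=(e_{\sigma'}-e_\sigma,\,-\Delta),\qquad s_\ell=s'.
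\]
\end{itemize}
Every function of a special token is linear in its embedding, and $r_\ell$ is a prefix sum. So a constant number of blocks suffice. The head uses the key $k(a_\ell)$, the value $v_\ell$ and the query $\theta q(r_\ell)$.

Write the output of the head as $((o_\sigma)_\sigma,o_*)$, and put $\Lambda=10(V+1)$. The final feed-forward layer assigns to the token $(s,\sigma,z)$, for non-halting $s$, the logit
\[
\Lambda\,\one{\ell\ge S',\ s_\ell=s}+o_\sigma+z\Big(o_*-\frac1{2N}\Big).
\]
The blank token receives $\Lambda\one{\ell<S'}$. Each answer receives $\Lambda$ if $s_\ell$ is the corresponding halting state. All remaining logits are $0$. Each logit is an affine function of coordinates available to this layer.

\textbf{Correctness.} The terms involving $o$ have total magnitude at most $3(V+1)$, so the terms with $\Lambda$ correctly select padding, halting or the current state. Suppose the tokens up to position $\ell\ge S'$ are correct. Then $r_\ell$ and $s_\ell$ are the head position and the state after $\ell-S'$ steps.

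The values written at address $r_\ell$ telescope to $(e_\sigma,c)$, the current content of that cell. Their number $\nu$ satisfies $1\le\nu\le N$. By Lemma~\ref{lem:read}, the output is within $1/(10N)$ of $(e_\sigma,c)/\nu$. Thus $o_\sigma\ge0.9/N$ for the true symbol, while the coordinates of the other symbols are at most $0.1/N$. Likewise, $o_*-1/(2N)$ is positive if $c>0$ and negative if $c=0$. The next token is therefore correct, and induction proves that every $\varepsilon$-run is correct.

The keys have $\gamma^{-1}\log S'+O(1)$ bits, and the CoT has at most $S'+T$ steps. For IsTree, depth-first search runs in polynomial time and space $O(n\log n)$, with $n$ supplied as advice.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}\label{app:class}

Let $\gamma=(d-1)/(d+1)$. Statement (i) is a special case of (ii). Since $\beta\gamma\ge1$, Theorem~\ref{thm:tm} with $S=n^{\beta\gamma}\polylog n$ shows that (iii) implies (i).

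Assume (ii). The weights of the model occupy $O(\log n)$ bits and serve as advice. A Turing machine processes the input and the generated tokens one at a time. It evaluates the recurrent and feed-forward operations directly, in polylogarithmic space. It evaluates each head using Theorem~\ref{thm:sketch}, inserting the generated tokens as well, which is allowed because the CoT is polynomial. If the normalization of attention makes a query irrational, the machine rounds it to sufficiently many, still $O(\log n)$, bits. This changes the output by an arbitrarily small inverse polynomial.

As in the proof of Theorem~\ref{thm:rnn}, the result is an $\varepsilon$-run, so it gives the correct answer after polynomially many tokens. The proof of Theorem~\ref{thm:lower} shows that every head has $\kappa(\mathcal K)\le n^{\beta\gamma}\polylog n$. The efficiency statement of Theorem~\ref{thm:sketch} now gives polynomial time and space $n^{\beta\gamma}\polylog n$, which is (iii). \qed

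\end{document}
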